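# Degrees of freedom and the linear rate of the Dykstra-like algorithm under a random rigid motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Dykstra-like algorithm computes the resolvent of the sum of two maximal monotone operators, but it need not converge linearly. We take two arbitrary maximal monotone operators on $\mathbb R^d$, with $d$ even, move one of them by a random rigid motion of size $\sigma\le1$, and add Gaussian noise of size $\sigma$ to the point at which the resolvent is evaluated. Fix $R\ge1$ and $\ell\in[C,d]$. We prove that the following implication holds with probability at least $1-e^{-c\ell}$. If the perturbed problem has a primal-dual solution, if this solution and the data have norm at most $R$, and if the divergence of the resolvent at the point is at least $\ell$, then the error after $k+1$ iterations is at most $3R\exp(-k(\sigma\ell/2Rd)^C)$, for every $k$. Here $C$ and $c$ are absolute constants. Thus, for fixed $\sigma$, $R$ and $\ell/d$, the rate depends neither on the operators nor on the dimension. The result follows from an error bound that also holds for composite problems with a Gaussian perturbation of the matrix. For convex sets satisfying a mean width condition, we show that the hypotheses hold with high probability.

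**2020 Mathematics Subject Classification:** Primary 47H05; Secondary 47J25, 60D05, 65K05, 90C25.

**Keywords:** degrees of freedom, Dykstra's algorithm, error bound, maximal monotone operator, resolvent, smoothed analysis

## 1 Introduction

We work in $\mathcal H=\mathbb R^d$, where $d$ is even, with scalar product $\langle\cdot\mid\cdot\rangle$ and norm $\|\cdot\|$. We write $J_A=(\mathrm{Id}+A)^{-1}$ for the resolvent of an operator $A$, and $P_U$ and $N_U$ for the projector and the normal cone operator of a closed convex set $U$. The letters $C$ and $c$ denote positive absolute constants, whose values may change from line to line.

Bauschke and Combettes extended Dykstra's projection method [5] to monotone operators. We state their result in the equivalent form given by equation (2.11) of their paper.

**Theorem 1.1 (Dykstra-like algorithm)** [3] *Let $A$ and $B$ be maximal monotone operators on $\mathcal H$, let $z\in\operatorname{ran}(\mathrm{Id}+A+B)$, set $q_0=0$, and iterate*

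$$(\forall k\in\mathbb N)\quad\begin{cases}y_k=J_B(z-q_k)\\ p_{k+1}=z-q_k-y_k\end{cases}\qquad\begin{cases}x_{k+1}=J_A(z-p_{k+1})\\ q_{k+1}=z-p_{k+1}-x_{k+1}.\end{cases}\tag{1.1}$$

*Then $(x_k)$ and $(y_k)$ converge to $J_{A+B}z$.*

This theorem asks for no structure beyond monotonicity, and it gives no rate. Linear rates are known for subspaces [9], for polyhedra [10], and, under additional conditions, for cone reducible sets [24]. Their constants depend on the instance and can be arbitrarily poor. Likewise, the genericity theorems of [12, 17] show that almost every instance is locally well behaved, but they do not bound the constants.

Smoothed analysis [21] seeks such bounds after a small random perturbation of an arbitrary instance. For first-order methods in matrix games, it yields a number of iterations per digit that is polynomial in the dimension [2]. For square linear systems, a dependence on the dimension cannot be avoided [8]. In [7], the perturbation is a random quadratic that itself supplies strong convexity. Dimension-free linear rates are known for gradient methods in random inverse problems, where convergence is to a structured signal fixed in advance or holds up to a statistical tolerance [1, 18].

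We show that monotonicity alone yields a rate which involves the dimension only through the ratio $\ell/d$, where $\ell$ is a lower bound for

$$\operatorname{div}J_{A+B}(z)=\operatorname{tr}DJ_{A+B}(z)\in[0,d].\tag{1.2}$$

In statistics, (1.2) is the number of *degrees of freedom* of the solution [22]. For two polyhedra it is, almost everywhere, the dimension of the smallest face of their intersection containing the projection of $z$.

More precisely, perturb $z$ by Gaussian noise of size $\sigma$, and $B$ by a random rotation and translation of size $\sigma$. Suppose that the perturbed problem is solvable, with data and primal-dual solution bounded by $R$, and with at least $\ell\ge C$ degrees of freedom. Then, outside an event of probability $e^{-c\ell}$, algorithm (1.1) converges linearly at a cost of at most $(2Rd/\sigma\ell)^C$ iterations per digit (Theorem 3.3). A rigid motion adds no curvature and no smoothness, and the operators need not be subdifferentials. Example 3.6 shows that the rotation, the translation, and a power of $d/\ell$ are all needed. In particular, Gaussian shifts of the data alone cannot give a dimension-free rate.

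The linear prototype of this result is the good conditioning of tall random matrices. From that theory we borrow the comparison of a covering number with a small ball probability [16], and the idea of reducing to a dimension comparable to the excess of rows over columns [20]. In our setting, the directions of slow convergence do not form a subspace. They also vary with the scale, and they depend on the rotation through the unknown solution.

Section 2 counts these directions for a general monotone operator. The error bound and the rate are proved in Section 3. In Section 4, we verify the hypotheses for a class of best approximation problems.

## 2 Monotone operators and random subspaces

**Notation 2.1** In a Euclidean space $E$, the closed ball with center $u$ and radius $t$ is $\mathbb B(u;t)$, we set $\mathbb B(t)=\mathbb B(0;t)$, and $\operatorname{vol}$ is Lebesgue measure. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Every monotone operator has a maximal monotone extension. For a maximal monotone operator $T$ on $E$, we use the following facts; see [17] and [19, Chapter 12].

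* **(M1)** $J_T$ is firmly nonexpansive and defined on $E$. The values of $T$ are closed and convex. If $\operatorname{dom}T$ is bounded, then $T$ is surjective.
* **(M2)** Almost every point of $\operatorname{dom}T$ is an interior point at which $T$ is single-valued.
* **(M3)** If $\iota$ is a linear map into $E$ and $0\in\operatorname{int}\operatorname{dom}T$, then $\iota^*T\iota$ is maximal monotone. If $T'$ is maximal monotone and $\operatorname{dom}T\cap\operatorname{int}\operatorname{dom}T'\ne\varnothing$, then $T+T'$ is maximal monotone.

For nets, concentration of measure, and norms of Gaussian matrices, see [23].

We first show that, at a typical point, a nonexpansive map has few essentially different rescalings. The proof combines Dorronsoro's square function estimate [11] with Lépingle's jump inequality [15], transferred to the heat semigroup as in [14]. We give the details because the dependence on the dimension matters.

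**Lemma 2.2** *Let $m=\dim E\ge1$, let $J\colon E\to E$ be nonexpansive, and let $\eta\in\,]0,1]$. For $j\in\mathbb N$ and $u\in\mathbb B(2)$, set $t_j=2^{1-j}$ and*

$$J_{u,j}\colon\mathbb B(1)\to E\colon h\mapsto\big(J(u+t_jh)-Ju\big)/t_j.$$

*There exist measurable functions $\nu_1,\nu_2\colon\mathbb B(2)\to[0,+\infty]$ such that*

$$\int\nu_1\le C^m\eta^{-m-2}\operatorname{vol}\mathbb B(1),\qquad\int\nu_2\le C^m\eta^{-3}\operatorname{vol}\mathbb B(1),\tag{2.1}$$

*and the following holds. For each $u\in\mathbb B(2)$, there are sets $I_1(u),I_2(u)\subset\mathbb N$, with at most $\nu_1(u)$ and $\nu_2(u)$ elements respectively, such that*

$$(\forall j\notin I_1(u))(\exists i\in I_2(u))\quad\sup_{h\in\mathbb B(1)}\|J_{u,j}h-J_{u,i}h\|\le3\eta.\tag{2.2}$$

*Proof.* Multiply $J-J0$ by a $1/6$-Lipschitz cutoff that equals $1$ on $\mathbb B(6)$ and vanishes outside $\mathbb B(12)$. The resulting map $f$ is $3$-Lipschitz, and

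$$\mathcal D:=\int\|Df\|_2^2\le C^m\operatorname{vol}\mathbb B(1).$$

Let $(H_s)$ be the heat semigroup, with Fourier multiplier $e^{-s\|\xi\|^2}$. Set $D_j=H_{t_j^2}Df$ and

$$e_{u,j}(h)=\big(f(u+t_jh)-f(u)\big)/t_j-D_j(u)h.$$

This map is $6$-Lipschitz in $h$. Its first term equals $J_{u,j}h$ when $u\in\mathbb B(2)$ and $h\in\mathbb B(1)$. For $h\in\mathbb B(2)$ and $t>0$,

$$\Big|\frac{e^{\mathrm it\langle\xi\mid h\rangle}-1}{t}-\mathrm i\langle\xi\mid h\rangle e^{-t^2\|\xi\|^2}\Big|\le C\|\xi\|\min\Big\{t\|\xi\|,\frac1{t\|\xi\|}\Big\}.$$

Plancherel's theorem therefore gives

$$(\forall h\in\mathbb B(2))\quad\sum_j\int\|e_{u,j}(h)\|^2\,du\le C\mathcal D.\tag{2.3}$$

Let $I_1(u)$ be the set of indices $j$ for which $\sup_{\mathbb B(1)}\|e_{u,j}\|>\eta$, and let $\nu_1(u)$ be its cardinality. For such an index, $\|e_{u,j}\|\ge\eta/2$ on a ball of radius $\eta/12$ contained in $\mathbb B(2)$. Integrating (2.3) over $h\in\mathbb B(2)$ gives the first bound in (2.1).

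Let $I_2(u)$ be a maximal subset of $\mathbb N\smallsetminus I_1(u)$ for which the matrices $D_j(u)$ have mutual distances greater than $\eta$. Then (2.2) holds. For a sequence of matrices $(a_j)$, let $\mathcal N_\eta(a)$ be the supremum of the integers $k$ for which there are indices $j_1<j_1'\le\dots\le j_k<j_k'$ with $\|a_{j_i'}-a_{j_i}\|>\eta$ for all $i$. The set $I_2(u)$ has at most $\nu_2(u):=1+\mathcal N_\eta\big((D_j(u))_j\big)$ elements.

To estimate $\nu_2$, let $(\Gamma_s)$ be the Brownian motion associated with $(H_s)$ and started at $0$. Set $s_j=t_j^2/2$ and $X_j=(H_{s_j}Df)(u+\Gamma_{s_j})$. For the measure $du\otimes\mathsf P$, the matrix $X_j$ is the conditional expectation of $Df(u)$ given $u+\Gamma_{s_0},\dots,u+\Gamma_{s_j}$. Hence $(X_j)$ is a martingale with squared $L^2$ norm at most $\mathcal D$.

Define successive stopping times by waiting until $X$ has moved by more than $\eta/4$ from its value at the previous stopping time. If $\|X_{j'}-X_j\|>\eta/2$, then $]j,j']$ contains one of these times. The increments between stopping times are orthogonal, so

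$$\int\mathsf E\,\mathcal N_{\eta/2}(X)\,du\le16\eta^{-2}\mathcal D.$$

For fixed $u$, we have $\mathsf EX_j=D_j(u)$ and $\|X_j\|\le3$. Thus, if $(D_j(u))_j$ has $k$ jumps as above, then

$$k\eta\le\mathsf E\sum_{i=1}^k\|X_{j_i'}-X_{j_i}\|\le k\eta/2+6\,\mathsf E\,\mathcal N_{\eta/2}(X).$$

It follows that $\nu_2(u)\le1+12\eta^{-1}\mathsf E\,\mathcal N_{\eta/2}(X)$, which gives the second bound in (2.1). $\square$

The next result says that, at most points, a random subspace contains none of the steep increments of a monotone operator, at any scale.

**Proposition 2.3** *Let $n\ge32$, let $\dim E=2n$, and let $T$ be maximal monotone on $E$. Let $Y$ be a random subspace of $E$ such that, for some $D\ge1$,*

$$(\forall h\ne0)(\forall\eta>0)\quad\mathsf P\big(\operatorname{dist}(h,Y)\le\eta\|h\|\big)\le(D\eta)^{n-2}.\tag{2.4}$$

*Given $\varrho>0$ and $\varepsilon>0$, let $Z(Y)$ be the set of points $\zeta\in E$ for which there exist $\gamma\in T\zeta$ and $(\zeta',\gamma')\in\operatorname{gra}T$ with*

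$$\max\{\|\zeta\|,\|\gamma\|,\|\gamma'-\gamma\|\}\le\varrho,\qquad\gamma'-\gamma\in Y\smallsetminus\{0\},\qquad\|\zeta'-\zeta\|\le\varepsilon\|\gamma'-\gamma\|.\tag{2.5}$$

*Then $\mathsf E\operatorname{vol}Z(Y)\le(CD)^n\varepsilon^{n/12}\operatorname{vol}\mathbb B(\varrho)$.*

*Proof.* By rescaling the graph of $T$, we may take $\varrho=1$. Since $Z(Y)\subset\mathbb B(1)$, we may also assume that $\varepsilon\le1/125$. Set $J=J_T$ and use the notation of Lemma 2.2. For $\tau\in\,]0,1]$, let $\mathcal A(u,j,\tau)$ be the event that some point of

$$S(u,j,\tau)=\{h\in E\mid 1/2\le\|h\|\le1,\ \|J_{u,j}h\|\le\tau\}$$

is at distance at most $\tau$ from $Y$.

Suppose that (2.5) holds. Set $u=\zeta+\gamma\in\mathbb B(2)$ and $h=\zeta'+\gamma'-u$. Then $Ju=\zeta$, $J(u+h)=\zeta'$, and $0<\|\gamma'-\gamma\|/2\le\|h\|\le2$. Both $\|J(u+h)-Ju\|$ and $\operatorname{dist}(h,Y)$ are at most $\|\zeta'-\zeta\|\le2\varepsilon\|h\|$. Choosing $j$ with $t_j/2\le\|h\|\le t_j$, we find that

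$$\mathcal A(u,j,2\varepsilon)\text{ occurs for some }j\in\mathbb N.\tag{2.6}$$

We first treat a single scale. Let $\mu$ be the image under $J$ of Lebesgue measure on $\mathbb B(6)$, and set

$$\mu^*(\zeta)=\sup_{t>0}\frac{\mu(\mathbb B(\zeta;t))}{\operatorname{vol}\mathbb B(t)}.$$

The Hardy–Littlewood inequality, with constant $3^{2n}$, gives

$$(\forall\lambda>0)\quad\operatorname{vol}\{\mu^*>\lambda\}\le C^n\lambda^{-1}\operatorname{vol}\mathbb B(1).\tag{2.7}$$

Let $h_1,\dots,h_k$ be a maximal family in $S(u,j,\tau)$ with mutual distances greater than $2\tau$. The balls $\mathbb B(u+t_jh_i;t_j\tau)$ are disjoint and lie in $\mathbb B(6)$, and $J$ maps them into $\mathbb B(Ju;2t_j\tau)$. Hence $k\le2^{2n}\mu^*(Ju)$. On $\mathcal A(u,j,\tau)$, some $h_i$ satisfies $\operatorname{dist}(h_i,Y)\le3\tau\le6\tau\|h_i\|$. By (2.4),

$$\mathsf P\big(\mathcal A(u,j,\tau)\big)\le2^{2n}\mu^*(Ju)(6D\tau)^{n-2}.\tag{2.8}$$

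Now apply Lemma 2.2 with $\eta=\varepsilon^{1/3}$, and set $\lambda=\eta^{-n/4}$. Remove from $E$ the points at which $T$ has more than one value, the set $\{\mu^*>\lambda\}$, and the image under $J$ of

$$\{u\in\mathbb B(2)\mid\nu_1(u)>\lambda\eta^{-2n-2}\ \text{or}\ \nu_2(u)>\lambda\eta^{-3}\}.$$

Nonexpansive maps do not increase volume. By (M2), (2.1), and (2.7), the removed set has volume at most $C^n\lambda^{-1}\operatorname{vol}\mathbb B(1)$.

A remaining point $\zeta$ can belong to $Z(Y)$ only if $T\zeta=\{\gamma\}$ with $\zeta,\gamma\in\mathbb B(1)$. In that case, $u=\zeta+\gamma$ does not depend on $Y$. By (2.6) and (2.2), if $\zeta\in Z(Y)$, then either $\mathcal A(u,j,2\eta^3)$ occurs for some $j\in I_1(u)$, or $\mathcal A(u,i,5\eta)$ occurs for some $i\in I_2(u)$. Thus (2.8) yields

$$\mathsf P(\zeta\in Z(Y))\le(CD)^n\lambda^2\big(\eta^{-2n-2}\eta^{3n-6}+\eta^{-3}\eta^{n-2}\big)\le(CD)^n\eta^{n/2-8}\le(CD)^n\eta^{n/4}.$$

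Integrating over $\zeta\in\mathbb B(1)$ and adding the removed volume proves the claim. $\square$

## 3 The resolvent of a randomly perturbed sum

**Notation 3.1** Let $A$ and $B$ be maximal monotone on $\mathcal H$, let $z_0\in\mathcal H$, and let $\sigma\in\,]0,1]$. Fix an orthogonal matrix $K_0$ with $K_0^*=-K_0$, and set $K=OK_0O^*$, where $O$ is a Haar distributed orthogonal matrix. We consider two models for a random matrix $L$.

* **(R)** $L=\sqrt{1-\sigma^2}\,\mathrm{Id}+\sigma K$. This matrix is orthogonal and turns every vector through the angle $\arcsin\sigma$.
* **(G)** $L=L_0+\sigma G$, where $L_0$ is a fixed $d\times d$ matrix and $G$ has independent $\mathsf N(0,1/d)$ entries.

Let $z\sim\mathsf N(z_0,\sigma^2\mathrm{Id}/d)$ and $w\sim\mathsf N(0,\sigma^2\mathrm{Id}/d)$, with $O,G,z,w$ independent. The perturbed operator is

$$\widetilde B\colon x\mapsto L^*B(Lx+w).$$

In model (R), it is a rigidly moved copy of $B$, and $J_{\widetilde B}u=L^*(J_B(Lu+w)-w)$.

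As in [6], we use the maximal monotone operator

$$M_L\colon(x,b)\mapsto(x+Ax+L^*b)\times(B^{-1}b-Lx).$$

We have $x=J_{A+\widetilde B}z$ if and only if $(z,w)\in M_L(x,b)$ for some $b$. For every matrix $L$, if $(z_i,w_i)\in M_L(x_i,b_i)$ for $i=1,2$, then

$$\langle x_1-x_2\mid z_1-z_2\rangle+\langle b_1-b_2\mid w_1-w_2\rangle\ge\|x_1-x_2\|^2.\tag{3.1}$$

By (M2) and Rademacher's theorem, after discarding a null event, the condition $z\in\operatorname{ran}(\mathrm{Id}+A+\widetilde B)$ has three consequences: $(z,w)\in\operatorname{int}\operatorname{ran}M_L$, the set $M_L^{-1}(z,w)$ is a singleton $\{(x,b)\}$, and $J_{A+\widetilde B}$ is differentiable at $z$. For $R\ge1$ and $\ell\in\,]0,d]$, let $\mathcal E(R,\ell)$ be the event that

$$z\in\operatorname{ran}(\mathrm{Id}+A+\widetilde B),\quad\max\{\|L\|,\|z\|,\|w\|,\|x\|,\|b\|\}\le R,\quad\operatorname{div}J_{A+\widetilde B}(z)\ge\ell.\tag{3.2}$$

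On this event, let $\Lambda_R\in[0,+\infty]$ be the infimum of the numbers $\Lambda\ge0$ for which

$$\big[\,(z',w')\in M_L(x',b')\ \text{and}\ \|b'-b\|\le3R\,\big]\ \Rightarrow\ \|b'-b\|\le\Lambda\big(\|z'-z\|+\|w'-w\|\big).\tag{3.3}$$

Finally, set

$$\Theta=\frac{2Rd}{\sigma\ell}\ge2.$$

Our central result bounds the constant in (3.3) uniformly over $A$, $B$, $z_0$, and $L_0$.

**Theorem 3.2** *There exist absolute constants $C,c>0$ such that, in both models (R) and (G), for all $R\ge1$, $\ell\in[C,d]$, and $t\ge1$,*

$$\mathsf P\big(\mathcal E(R,\ell)\cap\{\Lambda_R>t\,\Theta^C\}\big)\le t^{-c\ell}.\tag{3.4}$$

*Proof.* Write $\mathcal E=\mathcal E(R,\ell)$ and $J=J_{A+\widetilde B}$. Let $C_0\ge9$ be an absolute constant, to be fixed in Step 1, and assume that $\ell\ge32C_0$. Let $n$ be the largest multiple of $4$ not exceeding $\ell/C_0$, and set $\theta=n/d$. Then $n\ge32$ and $n\ge\ell/(2C_0)$. Each of $R$, $1/\sigma$, $1/\theta$, and any absolute constant is bounded by an absolute power of $\Theta$.

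Fix two orthogonal $K_0$-invariant subspaces $E_1$ and $E_2$ of dimension $n/2$. Let $W$ be Haar distributed in the group of orthogonal matrices commuting with $K_0$, independently of $(O,G,z,w)$. This is a unitary group, so it acts transitively on the unit sphere. Set

$$F_1=OWE_1\quad\text{and}\quad F=OW(E_1\oplus E_2).$$

We show that a failure of the error bound can be detected in $F$, and then apply Proposition 2.3 in $F\times F$.

In Steps 1 and 2, we fix $\kappa\in\,]0,1]$ and a realization of $(O,G,z,w)$ in $\mathcal E\cap\{\Lambda_R>1/\kappa\}$. Probabilities in these two steps refer to $W$.

*Step 1: With probability at least $7/8$,*

$$(\forall h\in F)\quad\langle DJ(z)h\mid h\rangle\ge\theta\|h\|^2.\tag{3.5}$$

The symmetric part $S$ of $DJ(z)$ satisfies $0\le S\le\mathrm{Id}$, and $\tau^2:=\operatorname{tr}S/d\ge\ell/d$. On the unit sphere, the function $\|S^{1/2}\cdot\|$ is $1$-Lipschitz with quadratic mean $\tau$. For each unit vector $h\in E_1\oplus E_2$, concentration on the sphere gives

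$$\mathsf P\big(\big|\|S^{1/2}OWh\|-\tau\big|>\tau/4\big)\le Ce^{-c\ell}.$$

Take a $1/4$-net of the unit sphere of $E_1\oplus E_2$ with at most $9^n$ points. If $C_0$ is large enough, then with probability at least $7/8$ no such deviation occurs on the net. In that case, the maximum of $\|S^{1/2}\cdot\|$ on the unit sphere of $F$ is at most $5\tau/3$, and its minimum is at least $3\tau/4-5\tau/12=\tau/3$. Since $\tau^2/9\ge\theta$, we obtain (3.5).

*Step 2: Set $\varepsilon^2=C_1\kappa/\theta$, for a suitable absolute constant $C_1$. With probability at least $3/4$, there exist $x'',b''\in\mathcal H$ and $v'\in F$ such that*

$$(z,w+v')\in M_L(x'',b''),\quad0<\|P_F(b''-b)\|\le3R,\quad\|v'\|\le\varepsilon^2\|P_F(b''-b)\|.\tag{3.6}$$

The projection of a uniform unit vector onto a subspace has a norm whose square follows a beta law. Hence there is a number $a=c\sqrt\theta\le1$ such that, for every fixed $h\in\mathcal H$,

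$$\mathsf P\big(\|P_{F_1}h\|\ge a\|h\|\big)\ge\tfrac78\quad\text{and}\quad\mathsf P\big(\|P_Fh\|\ge a\|h\|\ \big|\ F_1\big)\ge\tfrac78.\tag{3.7}$$

For the second inequality, apply the same fact inside $F_1^\perp$ to $P_{F_1^\perp}h$.

Since $\Lambda_R>1/\kappa$, there exists $(z',w')\in M_L(x',b')$ with

$$r:=\|b'-b\|\in\,]0,3R]\quad\text{and}\quad\|z'-z\|+\|w'-w\|\le\kappa r.$$

Suppose that $\|P_{F_1}(b'-b)\|\ge ar$. Set $s=4\kappa r/a$ and $\rho=ar/2$, and let $v$ be the vector of norm $s$ in the direction of $P_{F_1}(b'-b)$.

If $(z,w+v)\in\operatorname{ran}M_L$, let $(\widehat x,b+h)$ be the element of least norm in $M_L^{-1}(z,w+v)$. The vector $h$ depends on $W$ only through $F_1$. By (3.1),

$$\langle b'-b-h\mid w'-w-v\rangle\ge\|x'-\widehat x\|^2-\langle x'-\widehat x\mid z'-z\rangle\ge-\|z'-z\|^2/4.$$

Since $\|z'-z\|\le r$, it follows that

$$4\kappa r^2=sar\le\langle b'-b\mid v\rangle\le s\|P_Fh\|+\kappa r\|h\|+\kappa r^2.$$

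If moreover $\|P_Fh\|\ge a\|h\|$, then $3r\le5\|P_Fh\|/a$, and hence $\|P_Fh\|\ge\rho$.

Define an operator on $F$ by

$$\Phi v'=\{P_F(b''-b)\mid(\exists x''\in\mathcal H)\ (z,w+v')\in M_L(x'',b'')\}.$$

We have $0\in\Phi0$, and $\Phi$ is maximal monotone by (M3), because $(z,w)\in\operatorname{int}\operatorname{ran}M_L$. By (3.7) and the preceding paragraph, with probability at least $3/4$ the vector $v$ is defined and

$$\Phi v\text{ is empty or contains a point of norm at least }\rho.\tag{3.8}$$

By (M1) and (M3), the operator $\Phi^{-1}+N_{\mathbb B(\rho)}$ maps onto $F$. Thus $v=v'+\lambda\beta$, where $\beta\in\Phi v'$, $\|\beta\|\le\rho$, $\lambda\ge0$, and $\lambda=0$ if $\|\beta\|<\rho$.

If $\|\beta\|=\rho$, then $\langle v'\mid\beta\rangle\ge0$ gives $\|v'\|\le\|v\|=s$. If $\|\beta\|<\rho$, then $v'=v$, and by (3.8) the convex set $\Phi v$ contains a point of norm exactly $\rho$. In both cases, $\|v'\|\le s$ and $\Phi v'$ contains a point of norm $\rho$. Since $s/\rho=8\kappa/a^2$, this proves (3.6).

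Let $\mathcal F$ be the event that $\mathcal E$ occurs, (3.5) holds, and (3.6) has a solution. Steps 1 and 2 give

$$\mathsf P\big(\mathcal E\cap\{\Lambda_R>1/\kappa\}\big)\le2\,\mathsf P(\mathcal F).\tag{3.9}$$

From now on, $\kappa$ is small enough that $\varepsilon\le1$.

*Step 3: Conditioning on the data outside $F$.* Decompose

$$L=L^\circ+L_F,\qquad z=z^\circ+z_F,\qquad w=w^\circ+w_F,$$

where $L_F=P_FLP_F$, $z_F=P_Fz$, and $w_F=P_Fw$. In Steps 3 to 5, we condition on $(F,L^\circ,z^\circ,w^\circ)$. Then $L_F$, $z_F$, and $w_F$ are independent, and $(z_F,w_F)$ has a density on $F\times F$ bounded by $(d/2\pi\sigma^2)^n$.

For all $\alpha,\beta\in F$ with $\beta\ne0$ and all $\eta>0$, we claim that

$$\mathsf P\big(\|\alpha+L_F^*\beta\|\le\eta\|\beta\|\big)\le(\Theta^C\eta)^{n-2}.\tag{3.10}$$

In model (G), the vector $L_F^*\beta$ is Gaussian in $F$ with covariance $\sigma^2\|\beta\|^2\mathrm{Id}/d$. The probability is therefore at most $(e\eta^2/\sigma^2\theta)^{n/2}$, which implies (3.10).

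In model (R), the matrix $OW$ is Haar distributed and $K=(OW)K_0(OW)^*$. Multiplying $OW$ on the right by an orthogonal transformation of $E_1\oplus E_2$, extended by the identity, changes neither $F$ nor $K|_{F^\perp}$. Hence the conditional law of $K|_F$ is invariant under orthogonal conjugation. It follows that $K\beta$ is uniform on the $(n-2)$-dimensional sphere of radius $\|\beta\|$ in $F\cap\{\beta\}^\perp$. The probability in (3.10) is then at most $(C\eta/\sigma)^{n-2}$, and the claim follows.

Define a random subspace of $F\times F$ by

$$Y=\{(-L_F^*\beta,\beta)\mid\beta\in F\}\ \text{ if }\|L_F\|\le R,\qquad Y=\{0\}\ \text{ otherwise}.$$

Let $h=(\alpha,\beta)$ be a unit vector and let $\eta\le1/(4R)$. If $\operatorname{dist}(h,Y)\le\eta$, then $\|L_F\|\le R$ and $\|\alpha+L_F^*\beta\|\le2R\eta\le1/2$. This forces $\|\beta\|\ge1/(4R)$, and so $\|\alpha+L_F^*\beta\|\le8R^2\eta\|\beta\|$. By (3.10), the subspace $Y$ satisfies (2.4) with $D=\Theta^C$. Here we take $D\ge4R$, so that (2.4) is trivial for larger $\eta$.

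*Step 4: A monotone operator that does not depend on $(L_F,z_F,w_F)$.* Consider the set of pairs $\big((\xi,\upsilon),(\alpha,\beta)\big)$ in $(F\times F)^2$ for which there exist $\bar x,\bar b\in\mathcal H$ with

$$P_F\bar x=\xi,\qquad P_F\bar b=\beta,\qquad(z^\circ+\alpha,w^\circ+\upsilon)\in M_{L^\circ}(\bar x,\bar b).$$

By (3.1), this set is the graph of a monotone operator on $F\times F$. Let $T$ be a maximal monotone extension of it. It can be chosen using only the conditioned data.

Suppose that $\mathcal F$ occurs, and let $\xi,\beta,\xi'',\beta''$ be the projections of $x,b,x'',b''$ onto $F$. Since $M_L(x,b)=M_{L^\circ}(x,b)+(L_F^*\beta,-L_F\xi)$, and likewise for $(x'',b'')$, the graph of $T$ contains $(\zeta,\gamma)$ and $(\zeta',\gamma')$, where

$$\begin{aligned}\zeta&=(\xi,\ w_F+L_F\xi),&\gamma&=(z_F-L_F^*\beta,\ \beta),\\ \zeta'&=(\xi'',\ w_F+v'+L_F\xi''),&\gamma'&=(z_F-L_F^*\beta'',\ \beta'').\end{aligned}$$

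We have $\gamma'-\gamma\in Y\smallsetminus\{0\}$, and the norms of $\zeta$, $\gamma$, and $\gamma'-\gamma$ are at most $6R^2$. Since $v'\in F$, (3.1) and (3.6) give

$$\|x''-x\|^2\le\langle\beta''-\beta\mid v'\rangle\le\varepsilon^2\|\beta''-\beta\|^2.$$

Consequently, $\|\zeta'-\zeta\|\le3R\varepsilon\|\gamma'-\gamma\|$. Let $Z(Y)$ be the set in Proposition 2.3, with $\varrho=6R^2$ and with $3R\varepsilon$ in place of $\varepsilon$. We have shown that

$$\mathcal F\ \text{implies}\ (\xi,w_F+L_F\xi)\in Z(Y).\tag{3.11}$$

*Step 5: A change of variables.* Fix $L_F$ and $w_F$ as well, and let $\Omega$ be the set of $z_F\in F$ for which $\mathcal E$ and (3.5) hold. The map $\psi\colon z_F\mapsto P_FJ(z^\circ+z_F)=\xi$ is monotone and nonexpansive on its domain, which contains a neighborhood of $\Omega$. By (3.5), its Jacobian on $\Omega$ is at least $\theta^n$.

The map $\psi$ is also injective on $\Omega$. Indeed, if $\psi(u)=\psi(u+h)$ with $u\in\Omega$, then monotonicity gives $\langle\psi(u+\lambda h)-\psi(u)\mid h\rangle=0$ for all small $\lambda>0$. By (3.5), this forces $h=0$.

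We now use (3.11), the area formula for $\psi$, and the substitution $\upsilon=w_F+L_F\xi$. They give

$$\mathsf P(\mathcal F\mid L_F)\le\Big(\frac d{2\pi\sigma^2}\Big)^n\theta^{-n}\int_F\int_F1_{Z(Y)}(\xi,w_F+L_F\xi)\,d\xi\,dw_F=\Big(\frac d{2\pi\sigma^2\theta}\Big)^n\operatorname{vol}Z(Y).$$

In dimension $2n$, we have $\operatorname{vol}\mathbb B(\varrho)\le(\pi e\varrho^2/n)^n$. Averaging over $L_F$ and applying Proposition 2.3, we obtain

$$\mathsf P(\mathcal F)\le\Big(\frac{e\varrho^2}{2\sigma^2\theta^2}\Big)^n(CD)^n(3R\varepsilon)^{n/12}\le\Theta^{Cn}\kappa^{n/24}.$$

This bound is uniform in the conditioned data, so it also holds unconditionally. Finally, take $1/\kappa=t\,\Theta^{C'}$ with a sufficiently large absolute constant $C'$. Then $\varepsilon\le1$, and the probability in (3.9) is at most $t^{-n/24}\le t^{-c\ell}$. $\square$

We now derive the rate of the algorithm.

**Theorem 3.3** *There exist absolute constants $C,c>0$ with the following property. In model (R), let $R\ge1$ and $\ell\in[C,d]$, and apply (1.1) to $A$, $\widetilde B$, and $z$. Then, on $\mathcal E(R,\ell)$ and outside an event of probability at most $e^{-c\ell}$,*

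$$(\forall k\in\mathbb N)\quad\max\big\{\|y_k-J_{A+\widetilde B}z\|,\ \|x_{k+1}-J_{A+\widetilde B}z\|\big\}\le3R\exp\Big(-k\Big(\frac{\sigma\ell}{2Rd}\Big)^{C}\Big).\tag{3.12}$$

*Proof.* By Theorem 3.2 with $t=e$, we may assume that (3.3) holds with $\Lambda=e\Theta^C$. Set $p=L^*b$ and $q=z-x-p$. Then $\|q\|\le3R$ and $x=J_{\widetilde B}(z-q)=J_A(z-p)$. Firm nonexpansiveness gives

$$\begin{aligned}\|y_k-x\|^2+\|p_{k+1}-p\|^2&\le\|q_k-q\|^2,\\ \|x_{k+1}-x\|^2+\|q_{k+1}-q\|^2&\le\|p_{k+1}-p\|^2.\end{aligned}\tag{3.13}$$

In particular, $\|p_{k+1}-p\|\le\|q\|\le3R$ and

$$\|q_{k+1}-q\|^2+\tfrac12\|y_k-x_{k+1}\|^2\le\|q_k-q\|^2.\tag{3.14}$$

Since $q_{k+1}\in Ax_{k+1}$ and $Lp_{k+1}\in B(Ly_k+w)$, we have

$$\big(z,\ w+L(y_k-x_{k+1})\big)\in M_L(x_{k+1},Lp_{k+1}).$$

Hence (3.13) and (3.3) yield $\|q_{k+1}-q\|\le\|p_{k+1}-p\|\le\Lambda\|y_k-x_{k+1}\|$. Inserting this into (3.14), we obtain

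$$\|q_k-q\|\le3R\big(1+1/(2\Lambda^2)\big)^{-k/2}\le3R\exp\big(-k/(8\Lambda^2)\big).$$

By (3.13), the left-hand side of (3.12) is at most $\|q_k-q\|$. Enlarging $C$ completes the proof. $\square$

**Remark 3.4** The bounds are uniform in $z_0$ and $B$, so they persist when these are themselves random and independent of the perturbation. In particular, $z$ may have covariance $\sigma_1^2\mathrm{Id}/d$ for any $\sigma_1\ge\sigma$.

Theorems 3.2 and 3.3 also hold when $L$ is Haar distributed. Indeed, write $L=O'L'$ and $w=O'w'$, where $(L',w')$ follows model (R) and $O'$ is an independent Haar matrix. Then condition on $O'$ and replace $B$ by $O'^*BO'$.

**Remark 3.5** Theorem 3.2 applies to other algorithms as well. Suppose that (3.2) holds and that (3.3) holds with $\Lambda\ge1$. By (3.1), we then also have $\|x'-x\|\le2\Lambda(\|z'-z\|+\|w'-w\|)$ in (3.3).

(i) In model (R), the Douglas–Rachford algorithm for $\mathrm{Id}-z+A$ and $\widetilde B$, started at $u_0=0$, reads

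$$y_k=J_{\widetilde B}u_k,\qquad x_k=J_{\mathrm{Id}-z+A}(2y_k-u_k),\qquad e_k=y_k-x_k,\qquad u_{k+1}=u_k-e_k.$$

For $u=x+L^*b$, firm nonexpansiveness gives $\|u_{k+1}-u\|^2\le\|u_k-u\|^2-\|e_k\|^2$ and $\|L(u_k-y_k)-b\|\le2R$. Moreover, $(z+e_k,w+Le_k)\in M_L(x_k,L(u_k-y_k))$. Hence $\|u_k-u\|\le7\Lambda\|e_k\|$, and $\|u_k-u\|^2$ contracts by the factor $1-(7\Lambda)^{-2}$ at every step.

(ii) In either model, the dual forward-backward algorithm, started at $b_0=0$, reads

$$x_k=J_A(z-L^*b_k),\qquad b_{k+1}=J_{R^{-2}B^{-1}}\big(b_k+R^{-2}(Lx_k+w)\big).$$

It iterates a composition of two firmly nonexpansive maps. With $e_k=b_{k+1}-b_k$, we therefore have $\|b_{k+1}-b\|^2\le\|b_k-b\|^2-\|e_k\|^2/2$. Moreover, $(z+L^*e_k,w-R^2e_k)\in M_L(x_k,b_{k+1})$. Hence $\|b_k-b\|^2$ contracts by the factor $(1+1/(8R^4\Lambda^2))^{-1}$.

We have not optimized the exponent $C$ in (3.12), and the proof gives a large value. The next example shows that the form of the result cannot be simplified.

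**Example 3.6** Take $z_0=0$ and $\sigma=1$. Let $A=N_U$ and $B=N_{\{e\}^\perp}$, where $U$ is a subspace and $e$ is a unit vector. Let $L$ be orthogonal, and suppose that $s=\|P_UL^*e\|\in\,]0,1[$. Then

$$b=\beta e,\qquad x=P_U(z-\beta L^*e),\qquad\beta=s^{-2}\big(\langle z\mid P_UL^*e\rangle+\langle w\mid e\rangle\big),$$

and $\operatorname{div}J_{A+\widetilde B}=\dim U-1$. Given $L$, the variable $\beta$ is centered Gaussian with variance at most $2/(ds^4)$. For affine sets, (1.1) reduces to alternating projections. The vector $x_1-x$ is almost surely a nonzero multiple of $P_UL^*e$, so

$$\|x_{k+1}-x\|=(1-s^2)^k\|x_1-x\|.$$

(i) *The rotation is needed.* Take $L=\mathrm{Id}$ and a hyperplane $U$ with $s=d^{-1/4}$. For an absolute constant $R$, condition (3.2) holds with $\ell=d-2$ with probability at least $1/2$. Yet the convergence ratio is $1-d^{-1/2}$.

(ii) *A power of $d/\ell$ is needed.* In model (R), take $U\subset\{e\}^\perp$ of dimension $\ell+1$, where $d\ge6$ and $\sqrt d\le\ell\le d/2$. The vector $L^*e$ is uniform on the unit sphere of $\{e\}^\perp$. With probability at least $1/2$, we have $c\ell/d\le s^2\le C\ell/d$ and $\mathcal E(R,\ell)$ occurs for an absolute constant $R$. The convergence ratio is then at least $1-C\ell/d$.

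(iii) *The translation is needed.* Set $w=0$, and take instead $A=B=\lambda(\mathrm{Id}-P_{\mathbb B(1/2)})$ with $\lambda>0$. Rotations have no effect on these operators. When $1/2<\|z\|\le2$, condition (3.2) holds with $R=2$ and $\ell=(d-1)/4$. The iterates stay on the ray through $z$ and converge with ratio $(\lambda/(1+\lambda))^2$, which can be arbitrarily close to $1$.

## 4 The projector onto the intersection of two convex sets

The hypotheses (3.2) concern the solution of the perturbed problem. Some of them can be read off from the data. For instance, suppose that $\operatorname{ran}A$ and $\operatorname{ran}B$ lie in subspaces of dimensions $d_A$ and $d_B$. Then the nonexpansive map $\mathrm{Id}-J_{A+\widetilde B}$ takes its values in a subspace of dimension at most $d_A+d_B$. Hence $\operatorname{div}J_{A+\widetilde B}\ge d-d_A-d_B$ wherever this divergence exists.

In this section, we verify all of (3.2) for a class of best approximation problems. We need an exponential form of Stein's identity [22]; for related second moment estimates, see [4].

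**Lemma 4.1** *Let $f\colon\mathcal H\to\mathcal H$ be nonexpansive, let $z\sim\mathsf N(0,\mathrm{Id}/d)$, and let $\tau\in\,]0,1]$. Then*

$$\mathsf P\big(\|f(z)\|\le5\ \text{ and }\ \operatorname{div}f(z)\le d(\langle f(z)\mid z\rangle-\tau)\big)\le e^{-\tau^2d/54}.$$

*Proof.* Set $s=\tau/27$. The map $\mathrm{Id}-sf$ is a bi-Lipschitz bijection, so a change of variables gives

$$\mathsf E\Big[\exp\big(sd\langle f(z)\mid z\rangle-s^2d\|f(z)\|^2/2\big)\det\big(\mathrm{Id}-sDf(z)\big)\Big]=1.$$

Since $\|Df\|\le1$ and $s\le1/2$, we have $\log\det(\mathrm{Id}-sDf)\ge-s\operatorname{div}f-s^2d$. On the event in question, the integrand is therefore at least $\exp(sd\tau-27s^2d/2)=e^{\tau^2d/54}$. Markov's inequality gives the result. $\square$

For a closed convex set $U$ containing $0$, define the normalized mean width

$$\omega(U)=\mathsf E\max_{y\in U\cap\mathbb B(1)}\langle y\mid z\rangle\in[0,1],\qquad z\sim\mathsf N(0,\mathrm{Id}/d).$$

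**Theorem 4.2** *Let $r\in\,]0,1]$ and $\sigma\in\,]0,r^2/300]$. Let $U$ and $V$ be closed convex subsets of $\mathcal H$, and let $V_0$ be a subspace of codimension $m$, such that*

$$0\in U,\qquad V_0\cap\mathbb B(r)\subset V,\qquad\omega(U)\ge\sqrt{m/d}+r.\tag{4.1}$$

*Let $z\sim\mathsf N(0,\mathrm{Id}/d)$, $w\sim\mathsf N(0,\sigma^2\mathrm{Id}/d)$, and $L$ be independent. Suppose either that $L$ is a Haar distributed orthogonal matrix, or that $m=0$ and $L$ follows model (R). Set $\widetilde V=L^*(V-w)$.*

*Then, with probability at least $1-Ce^{-cr^4d}$, the set $U\cap\widetilde V$ is nonempty, and Dykstra's algorithm (1.1) for $N_U$ and $N_{\widetilde V}$ satisfies*

$$(\forall k\in\mathbb N)\quad\|x_{k+1}-P_{U\cap\widetilde V}z\|\le Cr^{-2}\exp(-\sigma^Ck).$$

*Proof.* We may assume that $r^4d$ exceeds a large absolute constant. Set $\rho=r^2/72$ and $S=U\cap\mathbb B(1)$. Let $\Pi$ be an $m\times d$ matrix with orthonormal rows and kernel $V_0$. If $m>0$, we can realize $\Pi L$ as $(G_1G_1^*)^{-1/2}G_1$, where $G_1$ is an $m\times d$ matrix with independent $\mathsf N(0,1/d)$ entries, independent of $(z,w)$. If $m=0$, these matrices are empty.

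Let $G_2$ be $G_1$ with the additional row $z^*$. Gordon's min-max inequality [13], applied to the compact set $S\subset\mathbb B(1)$, gives

$$\mathsf E\min_{\|e\|=1}\max_{y\in S}\langle G_2y\mid e\rangle\ge\omega(U)-\frac{\sqrt{m+1}+1}{\sqrt d}\ge\frac{3r}4.$$

This min-max is a $1$-Lipschitz function of $G_2$. By Gaussian concentration, with probability at least $1-Ce^{-cr^2d}$,

$$G_2S\supset\mathbb B(r/2),\qquad\|G_1\|\le3,\qquad\|z\|\le2,\qquad\|w\|\le2\sigma\le\rho/2.\tag{4.2}$$

Assume that (4.2) holds. The image of $S$ under $y\mapsto(\Pi Ly,\langle y\mid z\rangle)$ then contains $\mathbb B(r/6)$. Hence the image of $(r/6)S\subset U$ contains $\mathbb B(2\rho)$, and in particular every point $(-\Pi v,\rho)$ with $\|v\|\le\rho$. In view of (4.1),

$$(\forall v\in\mathbb B(\rho))(\exists y\in U)\quad\|y\|\le r/6,\quad\langle y\mid z\rangle=\rho,\quad Ly+v\in V.\tag{4.3}$$

Thus $w\in\operatorname{int}(V-LU)$. It follows that $U\cap\widetilde V\ne\varnothing$ and $N_U+N_{\widetilde V}=N_{U\cap\widetilde V}$. Consequently, for $x=P_{U\cap\widetilde V}z$, there exists $b\in N_V(Lx+w)$ with $z-x-L^*b\in N_Ux$.

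Apply (4.3) with $v=w$. The resulting point $y$ lies in $U\cap\widetilde V$. Hence $\|x\|\le\|z\|+\|z-y\|\le5$, and the inequality $\langle z-x\mid x-y\rangle\ge0$ gives

$$\langle x\mid z\rangle\ge\langle y\mid z\rangle+\langle x\mid x-y\rangle\ge\rho-\|y\|^2/4\ge\rho/2.\tag{4.4}$$

If $b\ne0$, apply (4.3) again, with $v=w+\rho b/(2\|b\|)$. For the new point $y$, the two normal cone inclusions yield

$$\frac\rho2\|b\|\le\langle L^*b\mid x-y\rangle\le\langle z-x\mid x-y\rangle\le\frac{\|z-y\|^2}4\le\frac94.$$

Therefore $\|b\|\le5/\rho$.

Finally, apply Lemma 4.1 conditionally on $(L,w)$, with $f=P_{U\cap\widetilde V}$ whenever the intersection is nonempty, and with $\tau=\rho/4$. By (4.4), the probability that (4.2) holds and $\operatorname{div}f(z)<\rho d/4$ is at most $e^{-cr^4d}$.

Altogether, the event $\mathcal E(5/\rho,\rho d/4)$ has probability at least $1-Ce^{-cr^4d}$. For these parameters, $\Theta=40/(\sigma\rho^2)\le\sigma^{-4}$. Theorem 3.3 and Remark 3.4 now give the conclusion. $\square$

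**Remark 4.3** When $m=0$, the relative position of $U$ and $V$ is arbitrary, subject to (4.1), and the perturbation is a small one. When $U$ is a self-dual cone, such as the nonnegative orthant or the positive semidefinite cone, we have $\omega(U)\ge\sqrt{1/2-1/d}$. For large $d$, Theorem 4.2 then applies to $V=V_0$ and every $m\le0.49\,d$, with absolute values of $r$ and $\sigma$. In this random model, Dykstra's algorithm thus computes the projection onto an affine section of the cone at a linear rate given by an absolute constant, with probability at least $1-Ce^{-cd}$.
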